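# Tree Search Guided by Averages Does Not Adapt to the Zooming Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

UCT and its relatives choose between branches by comparing average rewards, corrected by a bonus. The BAST algorithm of Coquelin and Munos also propagates confidence bounds up the tree, and its regret adapts to the zooming dimension. We show that no choice of bonus can replace this propagation.

We consider binary trees of depth $D$ whose values vary by at most $\delta\gamma^d$ below any node of depth $d$, and we put $c=\log 2/\log(1/\gamma)$. Our lower bound covers every algorithm in which each node decides from the trajectories that passed through it, and does not favor a child having both more visits and a clearly smaller average than its sibling. Let $0\le z<c$. Suppose that such an algorithm has expected regret $\tilde O(t^{(z+1)/(z+2)})$ on flat-topped cones, at all times $t\le n=\lceil 2^D\gamma^{-2D}\rceil$. Then on some tree of zooming dimension $z$, with multiplier $n^{o(1)}$, its expected regret at time $n$ is at least $n^{(c+1)/(c+2)-o(1)}$. This is the minimax rate over all smooth trees. For $\gamma=1/2$ and $z=0$, it gives $n^{2/3-o(1)}$ on a tree where BAST loses at most $n^{1/3+o(1)}$. Both the regret bound and the multiplier are optimal up to factors $n^{o(1)}$.

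## 1 Introduction

Bandit methods search a tree by running trajectories from the root to a leaf, moving at each node to the child with the largest bound $B$. In UCT [8] and many of its successors, a node $i$ of depth $d$ has the bound

$$B_i \stackrel{\text{def}}{=} X_{i,n_i}+b_d(p,n_i). \tag{1}$$

Here $X_{i,n_i}$ is the average reward of the $n_i$ trajectories through $i$, $p$ is the number of visits of its parent, and the bonus $b_d$ is nonincreasing in $n_i$.

Coquelin and Munos [3] showed that the bonus of UCT can be disastrous. They repaired it with a depth-dependent bonus, and observed that this *modified UCT* takes no advantage of smoothness. For smooth trees they left the form (1) and introduced BAST, whose bound at an internal node is

$$B_i \stackrel{\text{def}}{=} \min\Big\{\max_{j\text{ child of }i}B_j,\ X_{i,n_i}+\delta_d+c_{n_i}\Big\}, \tag{2}$$

where $\delta_d$ is a smoothness coefficient and $c_{n_i}$ a confidence width. The same recursion underlies HOO [2]. We ask whether it is needed, or whether a better repair of UCT could have matched BAST.

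We work with a complete binary tree of depth $D$. A leaf $j$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_j$. The value $\mu_i$ of a node is the largest mean below it, $\mu^*$ is the value of the root, and $\Delta_i\stackrel{\text{def}}{=}\mu^*-\mu_i$. If $I_s$ is the leaf reached in round $s$, the *pseudo-regret* is $\bar R_t\stackrel{\text{def}}{=}\sum_{s\le t}\Delta_{I_s}$.

Fix $\delta>0$ and $\gamma\in(0,1)$, both known to the algorithm, and let

$$\delta_d\stackrel{\text{def}}{=}\delta\gamma^d,\qquad c\stackrel{\text{def}}{=}\frac{\log 2}{\log(1/\gamma)},\qquad n\stackrel{\text{def}}{=}\lceil 2^D\gamma^{-2D}\rceil .$$

A tree is **smooth** if the means of the leaves below any node of depth $d$ differ by at most $\delta_d$. Up to logarithms, the minimax regret over smooth trees at time $n$ is $n^{(c+1)/(c+2)}\asymp(2/\gamma)^D$ (see [6, 2]).

Many smooth trees are easier. Call a node $i$ of depth $d$ *active* if $\Delta_i\le2\delta_d$ and its subtree contains a sub-optimal leaf. Fix $z\in[0,c)$ and write $\alpha\stackrel{\text{def}}{=}1/(z+2)$. The **width** of a tree is the smallest $W\ge1$ such that there are at most $W\gamma^{-zd}$ active nodes at every depth $d$. This is the finite-tree form of having zooming dimension $z$ with multiplier $W$ [7]. As in [7], regions that are entirely optimal are not counted. Without knowing $z$ or $W$, BAST has expected regret $O((WD)^\alpha t^{1-\alpha})$ for all $t\le n$.

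Our lower bound concerns algorithms with the following two properties.

**Assumption $R$ (recursive).** At each node, the next child is drawn with probabilities that depend only on that node and on the leaves and rewards of the earlier trajectories through it.

Given $L\ge1$, call a node $i$ *dominated* if its sibling $j$ satisfies

$$1\le n_j<n_i\qquad\text{and}\qquad X_{i,n_i}<X_{j,n_j}-L\,n_j^{-\alpha}.$$

**Assumption $G_L$ (guided by averages).** A dominated child is selected with probability at most $1/2$.

Both assumptions hold, for every $L$, for all bounds of the form (1), however the bonus is tuned to $d,D,n,\delta,\gamma$. This includes UCT, modified UCT, polynomial bonuses [3, 11], and the rule of AlphaZero with uniform priors. They hold for any recursive bound with $0\le B_i-X_{i,n_i}\le L/\sqrt{n_i}$. They also hold for Boltzmann, $\varepsilon$-greedy and Gaussian Thompson sampling based on the averages. Nothing limits the memory of a node. BAST satisfies $R$, so the dividing line is $G_L$.

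We prove that an algorithm of this kind cannot degrade gradually. If its expected regret is at most $Lt^{1-\alpha}$, for all $t\le n$, on certain single-peaked trees of bounded width, then trees of width $L^{z+2}n^{o(1)}$ already force it to the minimax rate of the whole class.

The closest earlier results are the lower bounds of [3] on a chain of misleading branches, which Orseau and Munos [10] corrected and extended to AlphaZero. We borrow from them the chain, and the doubling of visit counts along it. Those bounds concern particular bonuses, and their side branches are terminal or constant. In a complete smooth tree, a constant and almost optimal side branch contains many active nodes, so such chains do not contradict a zooming bound. We need thin side branches, whose averages depend on what the algorithm does inside them.

Our result also differs from the impossibility of adapting to unknown smoothness [9, 5]. Here the smoothness is known, and adaptation is possible for algorithms that violate $G_L$.

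Section 2 describes the trees, and Section 3 proves the lower bound. Section 4 gives a bonus that matches its exponent. Section 5 compares the bound with BAST and shows that the width $L^{z+2}$ is the right threshold.

**Preliminaries and notation.** Constants in $O(\cdot)$, and the meaning of "$D$ large", depend only on $\delta,\gamma,z$. We write $\Lambda\stackrel{\text{def}}{=}\sqrt{D\log D}$, so that $e^{O(\Lambda)}=n^{o(1)}$.

Give each leaf its own infinite sequence of rewards, and each internal node its own sequence of random coins. The **stream** of a node $i$ is the sequence of pairs (leaf, reward) produced by its successive visits. Under $R$, the stream depends only on the rewards and coins in the subtree of $i$. It is therefore defined whether or not the visits take place, and the streams of two siblings are independent.

For the first $m$ terms of the stream, let $X_{i,m}$ be the average reward and $\bar X_{i,m}$ the average of the means of the leaves. Put $R_i(m)\stackrel{\text{def}}{=}m(\mu_i-\bar X_{i,m})$. This is nonnegative and nondecreasing in $m$, and it equals $\bar R_m$ at the root.

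We use the Azuma–Hoeffding inequality and the usual change of measure [1].

**Proposition 1.** *Let $Y_1,\dots,Y_m$ be martingale differences, each lying in an interval of length one determined by the past. Then $\mathbb P(\sum_sY_s\ge x)\le e^{-2x^2/m}$ for all $x>0$.*

**Proposition 2.** *Assume $R$. Suppose that $K$ leaves below a node $i$ have Bernoulli rewards of mean $v$, where $1/4\le v\le v+h\le3/4$, and let $m\ge1$. Then one of these leaves occurs at most $m/K$ times, in expectation, among the first $m$ terms of the stream of $i$. Raising its mean to $v+h$ changes the law of these terms by at most $2h\sqrt{m/K}$ in total variation.*

*Proof.* The first claim follows by averaging. By the chain rule, the Kullback–Leibler divergence between the two laws is at most $(m/K)\,\mathrm{kl}(v,v+h)\le\frac{16}{3}h^2m/K$. Pinsker's inequality gives the second claim. □

## 2 Cones and combs

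Let $\zeta\stackrel{\text{def}}{=}\min(\delta/2,1/4)$, and let $\kappa$ be the smallest integer with $\delta\gamma^\kappa<\zeta/2$. Choose a nonempty set $U$ of nodes of a common depth $H$, called *plateaus*. A **terraced tree** has Bernoulli rewards with the following means.

- A leaf in the subtree of a plateau has an arbitrary mean in $J\stackrel{\text{def}}{=}[\frac12,\frac12+\zeta\gamma^D]$.
- Any other leaf has mean $\frac12-\zeta\gamma^d$, where $d$ is the depth of its deepest ancestor that lies above a plateau.

A **cone** is a terraced tree with a single plateau, all of whose leaves have the same mean, called its *level*. A cone misleads nobody: at each node above the plateau, every leaf of one child is better than every leaf of the other.

**Lemma 1.** *A terraced tree is smooth and has width $O(|U|(1+2^{D-H}\gamma^{zD}))$. A cone has width $O(1)$.*

*Proof.* Call a node *outer* if it is neither above a plateau nor in the subtree of one. The means below an outer node are constant. Below any other node of depth $d$, they lie within $\zeta\gamma^d\le\delta_d/2$ of $\frac12$. This proves smoothness.

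At depth $d$, at most $|U|$ nodes lie above plateaus. An outer node whose deepest ancestor above a plateau has depth $d'$ has gap at least $\zeta\gamma^{d'}$. It can thus be active only if $d-d'<\kappa$, which leaves $O(|U|)$ such nodes.

Finally, for $d\ge H$, the plateaus contain $|U|2^{d-H}\le|U|2^{D-H}\gamma^{zD}\gamma^{-zd}$ nodes of depth $d$, because $2\gamma^z\ge1$. In a cone, none of these is active. □

Let $s_0,\dots,s_H$ be the leftmost path from the root to depth $H$. Let $s'_d$ be the sibling of $s_d$, and let $u_d$ be the leftmost node of depth $H$ in the subtree of $s'_d$. A **comb** is a terraced tree with plateaus $s_H,u_1,\dots,u_H$.

```
s_0 --- s_1 --- s_2 --- ... --- s_{H-1} --- s_H
  \       \       \                 \
  s'_1    s'_2    s'_3              s'_H = u_H
    :       :       :
   u_1     u_2     u_3
```

*Figure 1: A comb. Each side branch climbs like a cone towards its own plateau.*

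## 3 Regret lower bound for search guided by averages

**Theorem 1.** *Let $D$ be large and $L\ge1$. Consider an algorithm that satisfies $R$ and $G_L$, and such that*

$$\mathbb E\bar R_t\le L\,t^{1-\alpha}\qquad\text{on every cone and for every }t\le n. \tag{3}$$

*Then there is a comb of width at most $L^{z+2}e^{O(\Lambda)}$ on which*

$$\mathbb E\bar R_n\ \ge\ (2/\gamma)^D e^{-O(\Lambda)}\ =\ n^{\frac{c+1}{c+2}-o(1)}.$$

*Every sub-optimal leaf of this comb has gap at least $\gamma^De^{-O(\Lambda)}$.*

The comb is built from the bottom up. Suppose that the average of $s_d$ stays below its value for $\tau$ visits. We give its sibling a plateau whose level lies between this average and this value.

If the algorithm looks at the sibling early enough, then (3) makes the sibling's average the larger one. The node $s_d$ then receives at most about half of the visits, and $\tau$ nearly doubles.

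The algorithm may instead neglect the sibling, which keeps the sibling's average low and makes $G_L$ harmless. In that case we hide a new optimum in the sibling, and $\tau$ grows by a much larger factor. The large factor matters because each such move loses probability, so only a few can be afforded.

*Proof.* **Parameters.** Put

$$M\stackrel{\text{def}}{=}\lceil e^\Lambda\rceil,\qquad \theta\stackrel{\text{def}}{=}\frac{\zeta\gamma^D}{2D},\qquad \eta\stackrel{\text{def}}{=}\frac{\theta}{4D^2M},\qquad \epsilon_d\stackrel{\text{def}}{=}(D+d)\eta .$$

Thus $D\eta\le\epsilon_d\le2D\eta\le\theta$. To an integer $k\in[0,D]$ we associate $m_0\stackrel{\text{def}}{=}\lfloor2^k\gamma^{-2D}/64\rfloor$. Choose the smallest $k$ such that

$$m_0\ge(LD^2/\eta)^{z+2}, \tag{4}$$

and take $k=D$ if there is none. We use a comb with $H=D-k$, so each plateau has $2^k$ leaves. For $D$ large, in both cases,

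$$2^k\ge64D^2,\qquad m_0\le\frac n{64},\qquad 2^Hm_0\ge\frac n{128},\qquad \theta\sqrt{m_0/2^k}\le\frac1{64D}. \tag{5}$$

Since (4) fails for $k-1$, we have $2^k\gamma^{zD}\le256\,(8LD^5M/\zeta)^{z+2}$. Lemma 1 then gives the announced width.

For an integer $\tau$, let $E_d(\tau)$ be the event

$$R_{s_d}(m)\ge\epsilon_d\,(m-m_0)\qquad\text{for all }m\le\tau .$$

It depends only on the stream of $s_d$. For $d=H,\dots,0$, we shall fix the means below $s_d$, an integer $\tau_d\ge16D^2m_0$, and a number $\pi_d\ge\frac12(2D)^{-(H-d)}$, such that $\mathbb P(E_d(\tau_d))\ge\pi_d$. The value of $s_d$ will lie between $\frac12+\theta$ and $\frac12+(H-d+1)\theta$. Consequently, all the plateau means chosen below belong to $J$.

**The last plateau.** Let $\tau_H=16D^2m_0$. Give mean $\frac12$ to the leaves below $s_H$, and apply Proposition 2 with $m=\tau_H$ and $h=\theta$. By (5) and Markov's inequality, the selected leaf occurs more than $m_0$ times among these terms with probability at most $1/4$.

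Raise its mean to $\frac12+\theta$. By (5), this changes the probability by at most $1/8$. Every other leaf below $s_H$ now loses $\theta\ge\epsilon_H$, so we may take $\pi_H=1/2$.

**Going up one level.** Let $d\ge1$. Then $k<D$, so (4) holds. Write $\tau=\tau_d$, $E=E_d(\tau)$ and $\mu=\mu_{s_d}$.

If $\tau>n/8$, give level $\frac12$ to the plateau $u_d$. Every visit of $s'_d$ loses at least $\theta\ge\epsilon_{d-1}$, so $E$ implies $E_{d-1}(\tau)$. We keep $\tau_{d-1}=\tau$ and $\pi_{d-1}=\pi_d$.

Assume from now on that $\tau\le n/8$. Give the plateau $u_d$ the level

$$v\stackrel{\text{def}}{=}\mu-\epsilon_{d-1}=\mu-\epsilon_d+\eta .$$

Let $q\stackrel{\text{def}}{=}\lceil\tau/D\rceil$, so that $q\ge16Dm_0$. Let $A$ be the event that, in the stream of $s_{d-1}$, the child $s_d$ receives its $q$-th visit while $s'_d$ has at most $m_0$ visits.

**Case 1: $\mathbb P(A\mid E)\ge1/D$.** Apply Proposition 2 to the node $s'_d$ and the leaves of $u_d$, with $m=m_0$. Raise the selected leaf from $v$ to $\mu+\theta$. The increase is at most $2\theta$. By (5), the law of the first $m_0$ terms of the stream of $s'_d$ moves by at most $1/(16D)$.

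The event $A$ is determined by these $m_0$ terms, the stream of $s_d$, and the coins of $s_{d-1}$. These three objects are independent, and $E$ depends only on the second. In the modified tree we therefore still have $\mathbb P(A\mid E)\ge1/(2D)$.

On $A$, at most $m_0$ of the first $q$ visits of $s_{d-1}$ go to $s'_d$. Each of the others now loses at least $\theta$, so

$$R_{s_{d-1}}(m)\ge\theta\,(\min(m,q)-m_0).$$

For $m_0\le m\le q$, this is at least $\epsilon_{d-1}(m-m_0)$. For $q<m\le M\tau$, it is at least

$$\frac{\theta q}2\ge\frac{\theta\tau}{2D}=2D\eta M\tau\ge\epsilon_{d-1}m .$$

We may thus take

$$\tau_{d-1}=M\tau,\qquad\pi_{d-1}=\pi_d/(2D).$$

**Case 2: $\mathbb P(A\mid E)<1/D$.** We leave the plateau flat, and introduce three events.

*The side branch is learned.* Let $F_1$ be the event that $R_{s'_d}(m)\le\eta m/8$ for all $m\in[m_0,n/4]$. Its probability depends only on the subtree of $s'_d$. We may therefore compute it in the cone with plateau $u_d$ and level $v$, which contains the same subtree.

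In that cone, by (3), (4) and Markov's inequality, the probability that $\bar R_t>\eta t/32$ for some $t=2^jm_0\le n$ with $j\ge1$ is at most

$$\sum_{j\ge1}\frac{32L(2^jm_0)^{-\alpha}}{\eta}\le\frac{32}{D^2}\sum_{j\ge1}2^{-j\alpha}\le\frac1D .$$

Suppose that this does not happen. Given $m\in[m_0,n/4]$, choose such a $t$ with $2m\le t<4m$. The leaves of the cone outside $s'_d$ have gap at least $\eta$, so at least $t/2\ge m$ of the first $t$ trajectories pass through $s'_d$. It follows that $R_{s'_d}(m)\le\bar R_t\le\eta m/8$.

Hence $\mathbb P(F_1)\ge1-1/D$. In the comb, $F_1$ is independent of $E$.

*The noise is small.* Let $F_2$ be the event that $|X_{i,m}-\bar X_{i,m}|\le\eta/8$ for $i\in\{s_d,s'_d\}$ and all $m\in[m_0,n]$. By (4), $m_0\eta^2\ge D^4$. Proposition 1 then gives $\mathbb P(F_2^c)\le4ne^{-D^4/32}$.

*The coins are typical.* For the rest of this case, time counts the visits of $s_{d-1}$. Let $\xi_t$ indicate that the $t$-th visit goes to $s_d$, and let $p_t$ be the conditional probability of this choice given the past. Let $F_3$ be the event that

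$$\sum_{t_0<t\le t_1}(\xi_t-p_t)<q/2\qquad\text{for all }0\le t_0<t_1\le2\tau .$$

By Proposition 1, $\mathbb P(F_3^c)\le n^2e^{-q^2/(4\tau)}\le n^2e^{-4m_0}$.

For $D$ large, $\mathbb P(F_2^c)+\mathbb P(F_3^c)\le\pi_d/D$. The event $F\stackrel{\text{def}}{=}E\cap A^c\cap F_1\cap F_2\cap F_3$ therefore has probability at least $(1-3/D)\pi_d$.

Let $N_t$ and $N'_t$ be the numbers of visits of $s_d$ and $s'_d$ at time $t\le2\tau$. We claim that, on $F$,

$$s_d\text{ is dominated whenever }N_t-N'_t\ge q\text{ and }N_t\le\tau. \tag{6}$$

Indeed, we then have $N_t\ge q\ge16Dm_0$, and $N'_t>m_0$ because $A$ fails. The events $E$, $F_1$ and $F_2$ give

$$X_{s_d,N_t}\le\mu-\epsilon_d+\frac{\epsilon_dm_0}{N_t}+\frac\eta8\le v-\frac{3\eta}4,\qquad X_{s'_d,N'_t}\ge v-\frac\eta4 .$$

The difference is at least $\eta/2$, whereas $L(N'_t)^{-\alpha}\le\eta/D^2$ by (4). This proves (6).

Now suppose that, on $F$, the count $N_t$ first reaches $\tau+1$ at a time $t_1\le2\tau-2q$. Then $N_{t_1}-N'_{t_1}>2q$. Let $t_0<t_1$ be the last time at which $N_t-N'_t=q$. By (6) and $G_L$, we have $p_t\le1/2$ for $t_0<t\le t_1$. Hence

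$$\sum_{t_0<t\le t_1}(\xi_t-p_t)\ge\frac{N_{t_1}-N'_{t_1}-q}{2}>\frac q2,$$

which contradicts $F_3$.

On $F$ we therefore have $N_m\le\tau$ for all $m\le2\tau-2q$. Each visit of $s'_d$ loses at least $\epsilon_{d-1}$, so for these $m$,

$$R_{s_{d-1}}(m)\ge R_{s_d}(N_m)+\epsilon_{d-1}N'_m\ge\epsilon_{d-1}(m-m_0).$$

We may thus take

$$\tau_{d-1}=2\tau-2q\ge2(1-2/D)\tau,\qquad\pi_{d-1}=(1-3/D)\pi_d .$$

**At the root.** Until $\tau_d$ exceeds $n/8$, each level multiplies it by at least $2(1-2/D)$. By (5), $16D^2m_0\,2^H(1-2/D)^D>n/8$ for $D$ large. Hence $\tau_0>n/8$.

Case 1 multiplies $\tau_d$ by $M$, so it occurs at most $1+\log n/\log M=O(D/\Lambda)$ times. Consequently,

$$\pi_0\ge\tfrac12(1-3/D)^D(2D)^{-O(D/\Lambda)}=e^{-O(\Lambda)}.$$

On $E_0(\tau_0)$ we have $\bar R_n\ge D\eta(n/8-m_0)\ge D\eta n/16$. It follows that

$$\mathbb E\bar R_n\ge\pi_0D\eta n/16\ge(2/\gamma)^De^{-O(\Lambda)}.$$

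Finally, each step either keeps the optimal leaf or creates a new one that is better by $\theta$. All other new leaves lie at least $D\eta$ below the optimum. This gives the bound on the gaps. □

**Remark 1.** The proof never compares the bonuses of different depths, and does not ask that any bound be a valid confidence bound. This is why changing the confidence sequence, which repairs the example of [3], does not help here.

## 4 Modified UCT for smooth trees

We now show that the exponent in Theorem 1 cannot be increased. Let $\ell\stackrel{\text{def}}{=}\log(2^{D+2}n^2)=O(D)$. Put $\delta'_s=\delta_s$ for $s<D$ and $\delta'_D=0$, and define

$$g_d(m)\stackrel{\text{def}}{=}\min_{d\le s\le D}\Big\{\delta'_sm+\sqrt{2^{s-d}\ell m}+2^{s-d}-1\Big\}.$$

This function is concave and nondecreasing, and $g_d(0)=0$. For a node $i$ of depth $d$ we use the bound

$$B_i\stackrel{\text{def}}{=}X_{i,n_i}+g_d(n_i)/n_i, \tag{7}$$

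with $B_i=\infty$ if $n_i=0$. It has the form (1), so it satisfies $R$ and $G_L$. The bonus is a regret bound for the subtree divided by its number of visits, an idea found in the modified UCT of [3] and in [4].

**Theorem 2.** *With the bound (7), for all $t\le n$, we have $\mathbb E\bar R_t=O(\sqrt D\,t^{(c+1)/(c+2)})$ on every smooth tree, and $\mathbb E\bar R_t=O(\sqrt{Dt})$ on every cone.*

*Proof.* Let $\mathcal E$ be the event that $|X_{i,m}-\bar X_{i,m}|\le\sqrt{\ell/m}$ for all nodes $i$ and all $m\le n$. By Proposition 1 it fails with probability at most $1/n$, which adds at most $1$ to the expected regret. We work on $\mathcal E$.

Let $i_0,\dots,i_D$ be an optimal path. We show by backward induction on $d$ that

$$m(\mu^*-X_{i_d,m})\le g_d(m)\qquad\text{for all }m\le n. \tag{8}$$

By smoothness, the left-hand side is at most $\delta'_dm+\sqrt{\ell m}$, which is the term $s=d$ of the minimum. This settles $d=D$.

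For $d<D$, let $j$ be the sibling of $i_{d+1}$. Suppose that $m'$ of the first $m$ visits of $i_d$ go to $j$. By induction, $B_{i_{d+1}}\ge\mu^*$ throughout, so $B_j\ge\mu^*$ when $j$ was last selected. Hence the $m'$ rewards of $j$ sum to at least $m'\mu^*-g_{d+1}(m')-1$. This also holds for $m'\le1$. By concavity,

$$m(\mu^*-X_{i_d,m})\le g_{d+1}(m-m')+g_{d+1}(m')+1\le2g_{d+1}(m/2)+1 .$$

The last expression is the minimum of the terms $s>d$ in $g_d(m)$. This proves (8).

At the root we obtain $\bar R_t\le g_0(t)+\sqrt{\ell t}$. The first claim follows by choosing the largest $s\le D$ with $\gamma^{-s}\le t^{1/(c+2)}$.

In a cone, every sub-optimal leaf lies below a sibling $j$ of the path to the plateau. If $j$ has depth $d$, all its leaves have the same gap $\Delta_j\in[\zeta\gamma^{d-1},2\zeta\gamma^{d-1}]$. By (8), after $m\ge1$ visits the node $j$ is selected again only if

$$\Delta_j\le g_d(m)/m+\sqrt{\ell/m}.$$

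Taking $s=\min(d+\kappa,D)$ bounds the right-hand side by $\Delta_j/2+O(\sqrt{\ell/m})$. So $j$ is visited $O(\ell\gamma^{-2d})$ times, and

$$\bar R_t=O\Big(\sum_d\min(\gamma^dt,\ \ell\gamma^{-d})\Big)=O(\sqrt{\ell t}).\qquad\square$$

This algorithm satisfies (3) with $z=0$ and $L=O(\sqrt D)$. Its worst expected regret at time $n$ is thus $n^{(c+1)/(c+2)+o(1)}$. That exponent is already attained on a tree with only $n^{o(1)}$ active nodes.

## 5 Comparison with BAST

We run BAST with confidence parameter $\beta=1/n$. Theorem 3 of [3] implies that, on a smooth tree, the following hold at all times with probability at least $1-1/n$.

- An internal node $i$ of depth $d$ with $x=\Delta_i-\delta_d>0$ is visited $O(x^{-2}\log(2^Dn/x^2))$ times.
- A sub-optimal leaf $j$ obeys the same bound with $x=\Delta_j$.

The next result is a standard consequence, in the manner of [7, 2]. We include the proof because we need it for arbitrary sets of rounds.

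**Theorem 3.** *Run BAST on a smooth tree of width $W$. With probability at least $1-1/n$, for every $\rho\in[1/n,1]$, the total regret due to leaves of gap larger than $\rho$ is $O(WD\rho^{-(z+1)})$. On the same event, the regret of any set of $t\le n$ rounds is $O((WD)^\alpha t^{1-\alpha})$. In particular, $\mathbb E\bar R_t=O((WD)^\alpha t^{1-\alpha})$ for all $t\le n$.*

*Proof.* Take a leaf $j$ with $\Delta_j>\rho$. Suppose first that the path to $j$ contains a node $i$, of depth $d$, with $\Delta_i>2\delta_d$, and take the first such node. Its parent is active, so there are at most $2W\gamma^{-z(d-1)}$ such nodes at depth $d$. Each is visited $O(D\gamma^{-2d})$ times.

By smoothness at the parent, $\Delta_j\le3\delta_{d-1}$, which also shows that $\gamma^{-d}=O(1/\rho)$. Summing over these depths gives a regret of $O(WD\rho^{-(z+1)})$.

Otherwise $j$ is itself active, and $\rho<2\delta_D$. There are at most $W\gamma^{-zD}=O(W\rho^{-z})$ such leaves, and each costs $O(D/\rho)$. This proves the first claim.

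A set of $t$ rounds therefore costs at most $\rho t+O(WD\rho^{-(z+1)})$. Take $\rho=(WD/t)^\alpha$. If this exceeds $1$, the second claim is trivial. □

**Corollary 1.** *Let $0\le z<c$. No family of algorithms, indexed by $D$ and satisfying $R$ and $G_L$ with $L\le D^{O(1)}$, guarantees*

$$\mathbb E\bar R_t\le(WD)^{O(1)}\,t^{(z+1)/(z+2)}$$

*for all smooth trees and all $t\le n$, where $W$ is the width of the tree. The exponents $O(1)$ may be any fixed constants.*

*Proof.* Cones have bounded width, and increasing $L$ only weakens $G_L$. Theorem 1 would thus apply with $L$ polynomial in $D$. It yields a tree with $W=n^{o(1)}$ and expected regret at least $n^{(c+1)/(c+2)-o(1)}$. This contradicts the guarantee for $D$ large. □

**Remark 2.** On the comb itself, the separation is larger. Take $z=0$ and $L=n^{o(1)}$, and apply the first claim of Theorem 3 with $\rho$ just below the smallest gap. The expected regret of BAST at time $n$ is then at most $\gamma^{-D}n^{o(1)}=n^{1/(c+2)+o(1)}$. For $\gamma=1/2$, the case of the experiments in [3], this is $n^{1/3+o(1)}$, against the lower bound $n^{2/3-o(1)}$.

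It remains to show that the width in Theorem 1 cannot be reduced. Define **BAST with a veto** as follows: select the child chosen by (2), unless it is dominated, in which case select its sibling. This algorithm satisfies $R$ and $G_L$ by construction.

**Theorem 4.** *There is a constant $C$ such that BAST with a veto has $\mathbb E\bar R_t\le Lt^{1-\alpha}$, for all $t\le n$, on every smooth tree of width $W\le L^{z+2}/(CD)$.*

*Proof.* Run plain BAST. With probability at least $1-2/n$, both the event of Theorem 3 and the event $\mathcal E$ of Section 4 hold. Let $i,j$ be siblings with $n_i>n_j\ge1$ at some time $t\le n$. Applying Theorem 3 to the rounds that passed through $i$ gives

$$X_{j,n_j}-X_{i,n_i}\le\min\Big\{1,\ O\big((WD/n_i)^\alpha\big)+2\sqrt{\ell/n_j}\Big\}=O\big((WD/n_j)^\alpha\big),$$

where we used $\min(1,\sqrt x)\le x^\alpha$.

Since $L\ge(CWD)^\alpha$, no node is dominated up to time $n$ if $C$ is large enough. The veto is then never used, and the two algorithms coincide. Hence $\mathbb E\bar R_t\le O((WD)^\alpha t^{1-\alpha})+2\le Lt^{1-\alpha}$. □

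Once $L^{z+2}/D$ exceeds a constant, these trees include all cones, so BAST with a veto meets every hypothesis of Theorem 1. Under those hypotheses, the guarantee $Lt^{1-\alpha}$ can be kept up to width $L^{z+2}/O(D)$. At width $L^{z+2}n^{o(1)}$, the regret must reach the minimax exponent.

## 6 Conclusion

A depth-dependent bonus is enough to make UCT minimax optimal on smooth trees, up to logarithms, and fast on cones. No bonus gives it the zooming guarantee of BAST. A recursive algorithm with that guarantee must sometimes favor a branch that has been visited more often than its sibling and has a clearly worse average. The recursion (2) does so because it reports how much of a branch is still unresolved.

The lower bound has limits. It concerns the expected regret, and the comb depends on the algorithm and on $D$. Hypothesis (3) is required at all times up to $n$. Maximum or power-mean backups and non-uniform priors need not satisfy $G_L$, and bonuses that read a global clock need not satisfy $R$.

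Finally, the algorithm of Theorem 4 still computes (2). We do not know whether a bound of the plain form (1) can beat the minimax exponent on all trees with $n^{o(1)}$ active nodes by accepting a polynomially larger regret on cones.
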